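# An Exact Converse to the Configuration-Counting Criterion for Non-rigid Image Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Rangarajan related Bayesian MAP registration to the true mutual information through a union bound over the $g(N)$ allowed configurations of an $N$-pixel image. This gave the sufficient condition $\log g(N)=o(N)$. We determine how far it can be improved, for i.i.d. pixels, a fixed number of histogram bins, and configurations that map pixels to pixels. Our main result concerns *every* family of $e^{(\rho+o(1))N}$ permutations that pairwise agree on $o(N)$ pixels. For such a family, the largest empirical mutual information between two independent images tends to exactly $\rho$, unless the marginals impose a lower ceiling. For maps of bounded multiplicity, we show that the empirical mutual information converges uniformly if and only if the criterion holds after configurations that agree on most pixels are counted once. Finally, among all families of $N^{(\gamma+o(1))N}$ arbitrary maps, we find the least possible limit of the expected spurious mutual information. It is positive for every $\gamma>0$.

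## 1 Introduction

A sufficiently flexible warp can make unrelated images look alike. This is a particular concern in multimodality registration, where the relation between the intensities is learned from the images being aligned, usually by maximizing the empirical mutual information (EMI) [8], [19]. Part of the optimized value reflects the scene and part comes from the search. When the images are independent, all of it comes from the search, and we call it *spurious*.

Zhang and Rangarajan [21] control this effect by counting. They apply a concentration inequality to each of the $g(N)$ allowed configurations and add the failure probabilities. They conclude that their Bayesian maximum *a posteriori* (MAP) estimate asymptotically optimizes the penalized true mutual information provided that

$$\lim_{N\to\infty}\frac{\log g(N)}{N}=0. \tag{1}$$

There are $N^N$ possible configurations, so (1) leaves a wide range undecided. A union bound may also be wasteful here, since all the warped images are built from the same $N$ intensities and are strongly dependent.

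We show that this dependence saves nothing when the configurations are permutations that pairwise agree on a vanishing fraction of the pixels. Whatever the structure of the family, the spurious mutual information tends to $N^{-1}\log g(N)$, capped by the largest value the marginals permit (Theorem 1). Two further results treat other families. For maps of bounded multiplicity, a modification of (1) is necessary and sufficient for uniform convergence of the EMI (Theorem 2). For arbitrary maps, we find the least spurious mutual information compatible with $N^{\gamma N}$ configurations (Theorem 3). All three results assume i.i.d. pixels and fixed bins, and none involves interpolation.

Rohlfing [14] showed experimentally that permuting pixels can give excellent similarity scores with no anatomical meaning. Raman and Varshney [12], [13] studied error probabilities in the permutation model used here, with rigid transformations in view. For independently drawn codewords, the analogue of Theorem 1 is the classical covering lemma, closely related to soft covering [3], [4], [20]. Han and Niles-Weed [7] proved approximate independence for mixtures over the full symmetric group. We know of no earlier result giving the exact value for arbitrary nearly disjoint families. Our proof combines a cavity argument with a small amount of side information, an idea found in [2], [11]. We use the Gaussian form of side information from [5], [6] and Marton's sequential coupling [9]. Theorem 2 uses standard tools. Its closest relatives are the random-entropy criterion of Vapnik and Chervonenkis [17] and Talagrand's minoration for Gaussian chaos [15].

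## 2 Configuration counts and mutual information: Deriving a converse

### 2.1 Histograms and risks

Let $X_1,\dots,X_N\in\{1,\dots,K_1\}$ and $Y_1,\dots,Y_N\in\{1,\dots,K_2\}$ be the binned intensities of the fixed and moving images, with $K_1,K_2\ge2$ fixed. A *configuration* is a map $u:[N]\to[N]$, where $[N]=\{1,\dots,N\}$. Its joint histogram and empirical mutual information are

$$T_u(a,b)=\frac1N\#\{i:X_i=a,\ Y_{u(i)}=b\},\qquad EMI(u)=I(T_u).$$

Here $I(R)$ is the mutual information of a joint distribution $R$, whose marginals are denoted by $R^{(1)}$ and $R^{(2)}$. We write $H$ for entropy and $D$ for relative entropy. Logarithms are natural.

Let $\Lambda$ be a nonempty deterministic family of configurations, and let $J$ be a deterministic penalty. With the histogram as density estimate, the MAP objective of [21] is

$$-\frac1N\sum_i\log T_u(X_i\mid Y_{u(i)})+J(u)=H(T_u^{(1)})-EMI(u)+J(u).$$

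Since $T_u^{(1)}$ does not depend on $u$, the MAP estimate maximizes $EMI-J$.

Fix strictly positive distributions $p$ and $q$ on the two sets of bins. In the *null model*, $X$ is i.i.d. with law $p$, $Y$ is i.i.d. with law $q$, and the images are independent. The true mutual information is then zero for every $u$. The expected spurious mutual information is

$$SMI(\Lambda)=\mathbb E_{\rm null}\max_{u\in\Lambda}EMI(u).$$

Let $\Gamma$ be the set of joint distributions with marginals $p$ and $q$, and put

$$\Gamma_\rho=\{Q\in\Gamma:I(Q)\le\rho\},\qquad I_{\max}=\max_{Q\in\Gamma}I(Q)>0.$$

On $\Gamma$ we have $I(Q)=D(Q\|p\otimes q)$, which is convex. Therefore

$$I\big((1-\alpha)Q+\alpha\,p\otimes q\big)\le(1-\alpha)I(Q),\qquad 0\le\alpha\le1. \tag{2}$$

Limits below may be taken along any infinite set of values of $N$.

### 2.2 Exactness of the union bound

Call $\Lambda$ *$\delta$-disjoint* if any two distinct members agree on at most $\delta N$ pixels. Our main question is the following.

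*Can a carefully designed family of nearly disjoint permutations overfit less than its cardinality suggests?*

**Theorem 1:** Let $\Lambda_N$ be $\delta_N$-disjoint families of permutations, with $\delta_N\to0$ and $N^{-1}\log|\Lambda_N|\to\rho\in[0,\infty]$. In the null model, the set $\{T_u:u\in\Lambda_N\}$ converges in probability to $\Gamma_\rho$ in the Hausdorff distance. In particular,

$$\max_{u\in\Lambda_N}EMI(u)\longrightarrow\min\{\rho,I_{\max}\} \tag{3}$$

in probability and in mean.

The hypothesis does not make the warped images pairwise independent, even on the exponential scale. If $u^{-1}v$ consists of $N/2$ transpositions, then $u$ and $v$ agree nowhere. Yet for uniform $q$, the event $Y\circ u=Y\circ v$ has probability $K_2^{-N/2}$ instead of $K_2^{-N}$. The usual second-moment proof of the covering lemma therefore does not carry over. We use the following finite-sample bound in its place.

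**Proposition 1:** Let $Q\in\Gamma$ have all entries at least $\kappa>0$, and let $0<s\le1$. If $\Lambda$ is a $\delta$-disjoint family of permutations with $|\Lambda|\ge e^{N(I(Q)+s)}$, then

$$\mathbb E_{\rm null}\min_{u\in\Lambda}\|T_u-Q\|_1\le C\sqrt{\frac{\delta}{s}+\frac1{Ns^3}}. \tag{4}$$

Here and in the proof, $C$ denotes constants depending only on $\kappa,K_1,K_2$.

We plant a configuration whose histogram is close to $Q$, and then show that changing a few pixels turns the planted images into null images.

*The planted model.* Draw $U$ uniformly from $\Lambda$. Given $U$, let the pairs $(X_i,Y_{U(i)})$ be i.i.d. with law $Q$. Each image, taken alone, has its null law and is independent of $U$.

Fix $S\subseteq[N]$ and suppose that $Y$ and $X_S=(X_i)_{i\in S}$ are observed. Put $L_i=X_i$ for $i\in S$ and $L_i=*$ otherwise. Define

$$w(b\mid a)=Q(a,b)/p(a),\qquad w(b\mid *)=q(b).$$

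These numbers lie in $[\kappa,1]$. Given $(U,L)$, the $Y_j$ are independent with laws $w(\cdot\mid L_{U^{-1}(j)})$.

We also reveal a noisy version of the labels as seen from the moving image. For $j\in[N]$ and $1\le a\le K_1$, let

$$\theta_{ja}(u)=\mathbf 1\{L_{u^{-1}(j)}=a\},\qquad \xi_t=t\,\theta(U)+W_t,$$

where $W$ is an independent standard Brownian motion in $\mathbb R^{NK_1}$. Note that $\|\theta(u)\|^2=|S|$. Given $\mathcal F_t=\sigma(L,Y,(\xi_r)_{r\le t})$, the posterior $\mu_t(u)$ of $U$ is proportional to

$$\ell_t(u)=\exp\Big(\theta(u)\cdot\xi_t-\frac{t|S|}2\Big)\prod_j\frac{w(Y_j\mid L_{u^{-1}(j)})}{q(Y_j)}. \tag{5}$$

Write $\langle\cdot\rangle_t$ and $\mathrm{Cov}_t$ for mean and covariance under $\mu_t$. Set $P_{ij}=\mu_t\{u:u(i)=j\}$.

The first lemma says that these observations do not locate the pixels.

**Lemma 1:** For $0\le t\le s$, we have $\mathbb E\sum_{i,j}P_{ij}^2\le N\beta$, where $\beta=\delta+C/(Ns^2)$.

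**Proof:** The sum $\sum_{i,j}P_{ij}^2$ is the expected number of agreements between two independent samples from $\mu_t$. It is at most $\delta N+N\sum_u\mu_t(u)^2$. Since $\mathbb E\sum_u\mu_t(u)^2=\mathbb E\mu_t(U)$, it suffices to bound the latter.

Consider the reference law under which $L$ and $Y$ keep their marginal laws, $\xi$ is a standard Brownian motion, and the three are independent. Given $U=u$, the observations have density $\ell_t(u)$ with respect to this law. Their unconditional density is $\bar\ell=|\Lambda|^{-1}\sum_u\ell_t(u)$, so $\mathbb E[1/\bar\ell]=1$. As $\mu_t(U)=\ell_t(U)/(|\Lambda|\bar\ell)$, we obtain

$$\mathbb E\mu_t(U)\le\Pr\big\{\log\ell_t(U)>N(I(Q)+3s/4)\big\}+e^{-Ns/4}. \tag{6}$$

Now

$$\log\ell_t(U)=\sum_{i\in S}\log\frac{Q(X_i,Y_{U(i)})}{p(X_i)q(Y_{U(i)})}+\frac{t|S|}2+\theta(U)\cdot W_t .$$

This has mean $|S|(I(Q)+t/2)\le N(I(Q)+s/2)$ and variance at most $CN$. Chebyshev's inequality bounds the first term of (6) by $C/(Ns^2)$. The second is at most $4/(Ns^2)$. ∎

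The second lemma is the central step. It says that if a pixel's partner cannot be located, then the partner's intensity cannot be predicted either. This needs an argument because the weights $P_{ij}$ depend on $Y$, and could favor pixels of one intensity.

**Lemma 2:** For every $S\subseteq[N]$ and every bin $b$,

$$\sum_{i\notin S}\mathbb E\big(\Pr\{Y_{U(i)}=b\mid X_S,Y\}-q(b)\big)^2\le\frac{CN\beta}{s}. \tag{7}$$

**Proof:** Let $\varphi(y)=\mathbf 1\{y=b\}-q(b)$. For $i\notin S$, put

$$V_i(u)=\varphi(Y_{u(i)}),\qquad m_i=\langle V_i\rangle_t,\qquad f(t)=\sum_{i\notin S}\mathbb E\,m_i^2.$$

The left side of (7) is $f(0)$. We derive a differential inequality for $f$.

The filtering equation for Gaussian observations [5, Theorem 2], applied conditionally on $(L,Y)$, states that

$$d\mu_t(u)=\mu_t(u)\,\big(\theta(u)-\langle\theta\rangle_t\big)\cdot d\widetilde W_t,$$

where $\widetilde W$ is a standard $\mathcal F_t$-Brownian motion. Hence $dm_i=\sum_{j,a}\mathrm{Cov}_t(V_i,\theta_{ja})\,d\widetilde W_{ja}$. The integrands are bounded and continuous, so the Itô isometry gives

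$$f'(t)=\sum_{i\notin S}\sum_{j,a}\mathbb E\,\mathrm{Cov}_t(V_i,\theta_{ja})^2. \tag{8}$$

Fix $t\le s$. By (5), $m_i$ is an explicit function of $(L,Y,\xi_t)$. Let $m_i^j$ be its value when $Y_j$ is replaced by $b$. Condition on $(U,L,\xi)$ with $U(i)=j$. Since $i\notin S$ and $\xi$ is a function of $(U,L,W)$, the variable $Y_j$ has law $q$ and is independent of the other entries of $Y$. Consequently,

$$\mathbb E\big[\mathbf 1\{U(i)=j\}\,\varphi(Y_j)\,m_i^j\big]=0.$$

Using $\mathbb E\,m_i^2=\mathbb E[V_i(U)m_i]$ and then conditioning on $\mathcal F_t$, we get

$$\mathbb E\,m_i^2=\sum_j\mathbb E\big[\mathbf 1\{U(i)=j\}\varphi(Y_j)(m_i-m_i^j)\big]\le\sum_j\mathbb E\big[P_{ij}\,|m_i-m_i^j|\big]. \tag{9}$$

Replacing $Y_j$ by $b$ has two effects. It adds $\mathbf 1\{Y_j\ne b\}\mathbf 1\{u(i)=j\}$ to $V_i(u)$. Up to a factor independent of $u$, it also multiplies the weight (5) by

$$R_j(u)=\frac{w(b\mid L_{u^{-1}(j)})}{w(Y_j\mid L_{u^{-1}(j)})}\in[\kappa,1/\kappa].$$

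Thus

$$m_i^j-m_i=\frac{\mathrm{Cov}_t(V_i,R_j)+\mathbf 1\{Y_j\ne b\}\,\langle R_j\mathbf 1\{u(i)=j\}\rangle_t}{\langle R_j\rangle_t}.$$

As a function of $u$, $R_j$ is a constant plus a linear combination of $\theta_{j1},\dots,\theta_{jK_1}$, with coefficients of absolute value at most $1/\kappa$. Therefore

$$|m_i^j-m_i|\le\kappa^{-2}\Big(P_{ij}+\sum_a|\mathrm{Cov}_t(V_i,\theta_{ja})|\Big).$$

Substitute this in (9) and sum over $i\notin S$. The Cauchy–Schwarz inequality, Lemma 1 and (8) yield

$$f(t)\le B+\sqrt{Bf'(t)}\quad(0\le t\le s),\qquad B=K_1\kappa^{-4}N\beta. \tag{10}$$

If $f(0)\le2B$, then (7) holds. Otherwise $f>2B$ on $[0,s]$, because $f$ is nondecreasing. Then (10) gives $f^2\le4Bf'$, that is, $(-1/f)'\ge1/(4B)$. Integration gives $1/f(0)\ge s/(4B)$, which again proves (7). ∎

We next record the coupling of [9] in the form we need.

**Lemma 3:** Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_N$ be finite $\sigma$-fields, with $X_i$ measurable with respect to $\mathcal G_i$. On an extension of the probability space there is a sequence $X'$, i.i.d. with law $p$ and independent of $\mathcal G_0$, such that

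$$\Pr\{X_i'\ne X_i\}=\tfrac12\,\mathbb E\,\|\Pr\{X_i=\cdot\mid\mathcal G_{i-1}\}-p\|_1.$$

**Proof:** At step $i$, take a maximal coupling of $\Pr\{X_i=\cdot\mid\mathcal G_{i-1}\}$ with $p$. Use fresh independent randomness to draw $X_i'$ from this coupling given $X_i$. Conditionally on $\mathcal G_{i-1}$ and on the randomness used earlier, $X_i'$ has law $p$. This proves both claims. ∎

**Proof of Proposition 1:** In the planted model, for $i\notin S$,

$$\Pr\{X_i=a\mid X_S,Y\}-p(a)=\sum_bQ(a\mid b)\big(\Pr\{Y_{U(i)}=b\mid X_S,Y\}-q(b)\big).$$

If $|S|=k<N$, Lemma 2 and the Cauchy–Schwarz inequality give

$$\frac1{N-k}\sum_{i\notin S}\mathbb E\,\|\Pr\{X_i=\cdot\mid X_S,Y\}-p\|_1\le C\sqrt{\frac{N\beta}{s(N-k)}}.$$

Reveal $Y$ first and then the pixels of $X$ in a uniformly random order. Since $\sum_{k<N}(N-k)^{-1/2}\le2\sqrt N$, the successive conditional laws have total expected distance at most $CN\sqrt{\beta/s}$ from $p$. Some deterministic order does at least as well.

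Apply Lemma 3 in that order, with $\mathcal G_0=\sigma(Y)$. The pair $(X',Y)$ has the null law, and the expected fraction of pixels with $X_i'\ne X_i$ is at most $C\sqrt{\beta/s}$.

Let $T'_u$ denote the histograms of $(X',Y)$. Each changed pixel moves a histogram by at most $2/N$ in $\ell_1$. Also $\mathbb E\|T_U-Q\|_1\le\sqrt{K_1K_2/N}$. Hence

$$\mathbb E\min_u\|T_u'-Q\|_1\le\mathbb E\|T'_U-Q\|_1\le C\sqrt{\beta/s}+\sqrt{K_1K_2/N},$$

which implies (4). ∎

**Proof of Theorem 1:** For a fixed permutation $u$, $T_u$ is the histogram of $N$ independent samples from $p\otimes q$. We have $I(T_u)\le D(T_u\|p\otimes q)$. The method of types [3] and a union bound give, for $\eta>0$,

$$\Pr\Big\{\max_u I(T_u)>N^{-1}\log|\Lambda_N|+\eta\Big\}\le(N+1)^{K_1K_2}e^{-N\eta}.$$

The marginals of $T_u$ do not depend on $u$ and converge in probability to $p$ and $q$. By compactness of the simplex and continuity of $I$, it follows that $\max_u\mathrm{dist}(T_u,\Gamma_\rho)\to0$ in probability. This settles the case $\rho=0$, where $\Gamma_\rho$ is a single point.

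Let $\rho>0$, $Q\in\Gamma_\rho$ and $0<\alpha<1$. The distribution $Q_\alpha=(1-\alpha)Q+\alpha\,p\otimes q$ is strictly positive and within $2\alpha$ of $Q$. By (2), $I(Q_\alpha)<\rho$. Proposition 1, with a small fixed $s$, shows that $\min_u\|T_u-Q_\alpha\|_1\to0$ in probability. Apply this to each point of a finite $\alpha$-net of $\Gamma_\rho$ and let $\alpha\to0$. This proves the Hausdorff convergence.

Finally, $I$ takes every value in $[0,I_{\max}]$ on the convex set $\Gamma$. Its maximum on $\Gamma_\rho$ is therefore $\min\{\rho,I_{\max}\}$. Since $I$ is bounded and uniformly continuous, (3) follows. ∎

### 2.3 A necessary and sufficient criterion

In a general family, many configurations may be near copies of one another. Let $d(u,v)$ be the fraction of pixels on which $u$ and $v$ differ. Let $g_\epsilon(N)$ be the largest size of a subset of $\Lambda_N$ whose pairwise distances are at least $\epsilon$.

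To discuss related images, we use the *image model* $(Q,v)$. Here $Q$ is any joint distribution on the bins, $v$ is a permutation, and the pairs $(X_i,Y_{v(i)})$ are i.i.d. with law $Q$. The true mutual information is $MI(u)=I(\mathbb ET_u)$, where

$$\mathbb ET_u=(1-d(u,v))\,Q+d(u,v)\,Q^{(1)}\otimes Q^{(2)}. \tag{11}$$

As in [21], the *excess risk* of $\hat u\in\Lambda_N$ is

$$\max_{u\in\Lambda_N}[MI(u)-J(u)]-[MI(\hat u)-J(\hat u)].$$

**Theorem 2:** Suppose that every map in $\Lambda_N$ is at most $M$-to-one, with $M$ fixed. The following are equivalent.

- **(a)** $\log g_\epsilon(N)=o(N)$ for every $\epsilon>0$.
- **(b)** $\mathbb E\max_{u\in\Lambda_N}|EMI(u)-MI(u)|\to0$, uniformly over image models.
- **(c)** $SMI(\Lambda_N)\to0$.

If the maps are permutations, these are also equivalent to each of the following.

- **(d)** The expected excess risk of the MAP estimate tends to zero, uniformly over image models and penalties.
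- **(e)** For $J=0$ and each fixed $Q\in\Gamma$, some estimator, which may know $Q$, has expected excess risk tending to zero uniformly over $v\in\Lambda_N$.

**Proof:** *(a) implies (b).* Changing one of the $N$ independent pairs changes $T_u(a,b)$ by at most $(M+1)/N$. The bounded differences inequality [10] gives

$$\Pr\{|T_u(a,b)-\mathbb ET_u(a,b)|>\eta\}\le2e^{-2\eta^2N/(M+1)^2}.$$

Take a union bound over a maximal $\epsilon$-separated subset, which is an $\epsilon$-net. Since $\|T_u-T_{u'}\|_1\le2d(u,u')$, we get $\mathbb E\max_u\|T_u-\mathbb ET_u\|_1\le4\epsilon+o(1)$, uniformly over models. Uniform continuity of $I$ gives (b).

*(b) implies (c).* Take $Q=p\otimes q$.

*(c) implies (a).* We use the Sudakov minoration for Bernoulli processes [16, Chapter 6]. It states that if $z_1,\dots,z_n\in[-1,1]^N$ have pairwise Euclidean distances at least $r$, and $\sigma$ is a vector of independent uniform signs, then

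$$\mathbb E\max_k\sigma\cdot z_k\ge c_0\min\{r\sqrt{\log n},\,r^2\} \tag{12}$$

for a universal $c_0>0$.

Suppose that $g_\epsilon(N)\ge e^{cN}$ along a subsequence, with $\epsilon,c>0$. Fix bins $a,b$, and put

$$z_u=(\mathbf 1\{Y_{u(i)}=b\})_{i\le N},\qquad \alpha=\epsilon\,q(b)(1-q(b)).$$

If $d(u,u')\ge\epsilon$, then $\|z_u-z_{u'}\|^2$ has mean at least $2\alpha N$. Changing one $Y_j$ changes it by at most $2M$, so it is below $\alpha N$ with probability at most $e^{-\alpha^2N/(2M^2)}$. Choose an $\epsilon$-separated subfamily of size $\lceil e^{c'N}\rceil$, where $c'=\min\{c,\alpha^2/(8M^2)\}$. With probability tending to one, its vectors $z_u$ are pairwise at least $\sqrt{\alpha N}$ apart.

Let $x_i=\mathbf 1\{X_i=a\}-p(a)$, and let $\tilde x$ be an independent copy of $x$. The vector $x-\tilde x$ has the law of $(\sigma_i|x_i-\tilde x_i|)_i$. For every $Y$ as above, Jensen's inequality and (12) give

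$$\mathbb E_X\max_u|x\cdot z_u|\ge\tfrac12\mathbb E\max_u|(x-\tilde x)\cdot z_u|\ge p(a)(1-p(a))\,\mathbb E\max_u|\sigma\cdot z_u|\ge c''N,$$

with $c''>0$ independent of $N$. On the other hand, Pinsker's inequality gives

$$\frac{|x\cdot z_u|}N=|T_u(a,b)-p(a)T_u^{(2)}(b)|\le\sqrt{EMI(u)/2}+|T_u^{(1)}(a)-p(a)|.$$

The last term does not depend on $u$ and has mean at most $N^{-1/2}$. Hence $\sqrt{SMI(\Lambda_N)/2}\ge c''-o(1)$ along the subsequence, and (c) fails.

*(b) implies (d), and (d) implies (e).* The excess risk of the MAP estimate is at most $2\max_u|EMI(u)-MI(u)|$. The second implication is immediate.

*(e) implies (a).* Suppose again that $g_\epsilon(N)\ge e^{cN}$ along a subsequence. Draw $v$ uniformly from a largest $\epsilon$-separated subfamily, and choose $Q\in\Gamma$ with $0<I(Q)\le c/2$. Each model $(Q,v)$ has relative entropy $NI(Q)$ from the null model, so the images carry at most $NI(Q)$ nats about $v$. By Fano's inequality, any guess of $v$ is wrong with probability at least $1/2-o(1)$.

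An estimate with $d(\hat u,v)<\epsilon/2$ identifies $v$ as the nearest member of the subfamily. By (2) and (11), the excess risk of $\hat u$ is at least $d(\hat u,v)I(Q)$. Its average is therefore at least $(1/4-o(1))\,\epsilon I(Q)$, and (e) fails. ∎

### 2.4 The largest admissible number of configurations

Condition (a) can hold for families much larger than (1) permits. We now find the limit of this improvement, with no restriction on the maps. Define

$$\Phi(\gamma)=\max_{Q\in\Gamma}I\big(\gamma Q+(1-\gamma)\,p\otimes q\big),\qquad0\le\gamma\le1.$$

This is positive for every $\gamma>0$.

**Theorem 3:** Let $\Lambda_N$ be arbitrary families of maps $[N]\to[N]$ with $\log|\Lambda_N|/(N\log N)\to\gamma$. Then

$$\liminf_{N\to\infty}SMI(\Lambda_N)\ge\Phi(\gamma). \tag{13}$$

The bound is attained: $SMI\to\Phi(\gamma)$ for the family of all permutations that fix every pixel outside a given set of $\lfloor\gamma N\rfloor$ pixels.

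**Proof:** Let $Y$ be i.i.d. with law $q$, and draw $U$ uniformly from $\Lambda_N$, independently of $Y$. Let $\nu_i$ be the conditional law of $U(i)$ given $U(1),\dots,U(i-1)$. Put $\eta=1/\log N$ and $A_i=\{j:\nu_i(j)\le\eta\}$. At most $1/\eta$ pixels lie outside $A_i$, so

$$H(\nu_i)\le\log(2/\eta)+\nu_i(A_i)\log N.$$

Since $\sum_i\mathbb EH(\nu_i)=\log|\Lambda_N|$, it follows that

$$\gamma_N:=\frac1N\sum_i\Pr\{U(i)\in A_i\}\ge\gamma-o(1). \tag{14}$$

Fix $Q\in\Gamma$. Given $(U,Y)$, draw the $X_i$ independently, with law $Q(\cdot\mid Y_{U(i)})$ if $U(i)\in A_i$ and with law $p$ otherwise. Given $U$, each $Y_{U(i)}$ has law $q$, so

$$\mathbb ET_U=\gamma_NQ+(1-\gamma_N)\,p\otimes q. \tag{15}$$

Let $\mathcal G_i$ be generated by $Y$, $U(1),\dots,U(i)$ and $X_1,\dots,X_i$. The law of $X_1,\dots,X_{i-1}$ given $(U,Y)$ involves only the first $i-1$ values of $U$. Thus $U(i)$ still has law $\nu_i$ given $\mathcal G_{i-1}$, and

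$$\Pr\{X_i=a\mid\mathcal G_{i-1}\}-p(a)=\sum_{j\in A_i}\nu_i(j)\big(Q(a\mid Y_j)-p(a)\big).$$

Given $U$, the summands are independent and centered. The second moment of the sum is therefore at most $\mathbb E\sum_{j\in A_i}\nu_i(j)^2\le\eta$.

Lemma 3 now gives a null pair $(X',Y)$ whose histogram $T_U'$ satisfies $\mathbb E\|T_U'-T_U\|_1\le K_1\sqrt\eta$. The function

$$\Psi(R)=D(R\,\|\,p\otimes R^{(2)})=I(R)+D(R^{(1)}\|p)$$

is convex, by joint convexity of relative entropy. The first marginal of $T'_U$ is the histogram of $X'$. Its expected relative entropy from $p$ is at most its expected $\chi^2$ divergence, which is $(K_1-1)/N$. Hence

$$SMI(\Lambda_N)\ge\mathbb E\,I(T'_U)\ge\Psi(\mathbb ET'_U)-K_1/N=I(\mathbb ET_U)-o(1).$$

By (2), $I(tQ+(1-t)p\otimes q)$ is nondecreasing in $t$. Combining (14) and (15) and maximizing over $Q$ proves (13).

The family in the last assertion has $\lfloor\gamma N\rfloor!=N^{(\gamma+o(1))N}$ members. Each $T_u$ is a mixture of the histograms inside and outside the given set, with weights tending to $\gamma$ and $1-\gamma$. A part whose weight tends to zero can be ignored. The outside histogram does not depend on $u$ and tends to $p\otimes q$. The marginals of the inside histogram do not depend on $u$ and tend to $p$ and $q$. By compactness, its distance from $\Gamma$ tends to zero uniformly in $u$. Thus $\limsup SMI\le\Phi(\gamma)$. ∎

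## 3 Examples and Consequences

### 3.1 Local rearrangements

Theorem 1 does not require long displacements. Divide the image into tiles of $m\ge3$ pixels, and consider the permutations that preserve each tile. A uniformly random one takes prescribed values on $k$ given pixels with probability at most $(e/m)^k$, because $m(m-1)\cdots(m-r+1)\ge(m/e)^r$ for $r\le m$. It therefore agrees with a given permutation on more than $\delta N$ pixels with probability at most $2^N(e/m)^{\delta N}$. Greedy selection produces a $\delta$-disjoint family with

$$N^{-1}\log|\Lambda|\ge\delta\log(m/e)-\log2.$$

Let $m\to\infty$, however slowly, and take $\delta=(\log m)^{-1/2}$. Subfamilies then realize every rate $\rho$.

For uniform binary images and $\rho\le\log2$, Theorem 1 shows that the best fraction of mismatched pixels tends to the root $x\in[0,1/2]$ of $\log2-H(x,1-x)=\rho$. This is Shannon's distortion-rate function, attained by rearrangements of a single random image.

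Theorem 1 also gives the limiting optimum of any continuous function of the histogram, namely its optimum over $\Gamma_\rho$. For fixed kernel width, this covers the data terms of all four smoothed objectives compared in [21].

### 3.2 Restriction by a penalty

The authors of [21] ask what their count means when configurations are discouraged by a penalty, such as the thin-plate energy [18], instead of being forbidden. For nearly disjoint permutations there is an exact answer.

**Corollary 1:** Let $\Lambda_N$ be $\delta_N$-disjoint families of permutations with $\delta_N\to0$. Let $J_N$ be deterministic penalties with minimum zero on $\Lambda_N$, and put

$$\rho_N(h)=N^{-1}\log\#\{u\in\Lambda_N:J_N(u)\le h\}.$$

In the null model,

$$\max_{u\in\Lambda_N}[EMI(u)-J_N(u)]-\max_{h\ge0}\big[\min\{\rho_N(h),I_{\max}\}-h\big]\to0$$

in probability.

**Proof:** The first maximum equals $\max_{h\ge0}[F_N(h)-h]$, where $F_N(h)=\max_{J_N(u)\le h}EMI(u)$. In both maxima only $h\le\log K_1$ matters. Both $F_N$ and $\rho_N$ are nondecreasing, so restricting $h$ to a finite grid of mesh $\epsilon$ changes each maximum by at most $\epsilon$. At each grid point, Theorem 1 applies along every subsequence on which $\rho_N(h)$ converges in $[0,\infty]$. Hence $F_N(h)-\min\{\rho_N(h),I_{\max}\}\to0$ in probability. Now let $\epsilon\to0$. ∎

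For these families, the penalized optimum on noise therefore tends to zero exactly when, for every $0\le h<I_{\max}$, at most $e^{N(h+o(1))}$ configurations have penalty at most $h$.

### 3.3 What the count alone decides

For families of permutations there are three regimes.

1. If $\log g(N)=o(N)$, every family satisfies (a)–(e).
2. If $\log g(N)$ is $o(N\log N)$ but not $o(N)$, both outcomes occur. The permutations of a suitable set of $o(N)$ pixels number at least $g(N)$ and satisfy (a). Section 3.1, with $m=N$, gives families of at most $g(N)$ members that violate (a). For these, even (e) fails.
3. If $\log g(N)$ is not $o(N\log N)$, every family violates (a)–(e), by Theorems 2 and 3. Conditions (b) and (c) then fail for arbitrary maps as well.

When both marginals are uniform on $K$ bins, convexity and Birkhoff's theorem make the bound in Theorem 3 explicit:

$$\Phi(\gamma)=\log K-H\Big(\gamma+\frac{1-\gamma}K,\frac{1-\gamma}K,\dots,\frac{1-\gamma}K\Big).$$

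### 3.4 Collapsing maps

Theorems 1 and 2 do not extend to all maps. Let $N=2^{m^2}$ with $m$ a power of two, and consider maps that send each tile of $m$ pixels to a single pixel. A uniformly random such map agrees with a given one on more than $\delta N$ pixels with probability at most $2^{N/m}N^{-\delta N/m}$. With $\delta=m^{-1/2}$, greedy selection gives $\delta$-disjoint families with $N^{-1}\log|\Lambda_N|\to\infty$.

Every warped image is constant on tiles, however, and there are only $K_2^{N/m}=e^{o(N)}$ such images. Hoeffding's inequality for $X$ and a union bound over these images give $SMI(\Lambda_N)\to0$.

## 4 Conclusion

For i.i.d. pixels and fixed bins, we have shown that i) the union bound gives the exact limiting spurious mutual information of every nearly disjoint family of permutations, ii) for maps of bounded multiplicity, criterion (1) becomes necessary and sufficient for uniform convergence when $g(N)$ is replaced by $g_\epsilon(N)$, and iii) $\Phi(\gamma)$ is the least limiting spurious mutual information among families of $N^{(\gamma+o(1))N}$ maps. The criterion of [21] thus cannot be weakened as a condition on the count alone. For specially chosen families it can be relaxed to $N^{o(N)}$, and no further.

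These results concern global optima over pixel-to-pixel maps. We have not treated spatially correlated intensities or interpolated warps. A geometric criterion for maps of unbounded multiplicity also remains open. Section 3.4 suggests that it would have to discount the freedom to relabel collapsed regions, a difficulty reminiscent of multiclass learning with many labels [1].
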